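# A One-Inequality Proof of Truthfulness and Efficiency for the Vickrey-Score Auction with Diminishing Marginal Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Vickrey-score auction of Tang et al. sells $K$ video segment downloads to users who bid both bitrates and prices. When the sincere marginal scores are non-negative and non-increasing, sincere bidding is a dominant strategy. If the score also charges the downloading cost, sincere bidding maximizes the social welfare of the auction. We derive both claims from one inequality: any $K$ entries of a list add up to no more than its $K$ largest entries. We also verify the hypothesis on marginal scores in their streaming model, for the cost-based score, without their two structural lemmas. It suffices that the cost of one top-bitrate segment exceed neither that segment's quality gain nor the smallest drop between successive marginal buffer gains. The original condition requires this drop to cover $2K$ times the cost plus a degradation loss. We show that our factor of one cannot be lowered.

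## I. Introduction

### A. Background and Motivation

In crowdsourced mobile streaming, a user with spare cellular capacity downloads video segments for nearby users. The downloader must decide whom to serve, at which bitrates, and for what payment, without knowing how the receivers value the segments.

Tang, Pang, Wang, Gao, Huang, and Sun [1] solve this problem with the *Vickrey-score auction*. Their main result is that the auction is truthful and efficient under an assumption on marginal scores [1, Propositions 3 and 4, Theorem 2]. Prices, bitrates, and welfare each receive a separate argument. Two further lemmas and a second-difference calculation give conditions under which the assumption holds [1, Lemmas 1 and 2, Proposition 5].

### B. Solution Approach and Contribution

We observe that a bidder's payoff, up to a constant, and the social welfare are two instances of one expression. That expression is at most a sum of $K$ marginal scores, and sincere bidding makes it the sum of the $K$ highest. Our contributions are the following.

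- *Truthfulness and Efficiency:* Under the marginal score assumption of [1], one inequality yields the optimal prices, the optimal bitrates and, for the cost-based score, efficiency (Theorem 1). The proof invokes no outside result, and it allows arbitrary rival bids, deviations, and tie-breaking.
- *Conditions on the Streaming Model:* For the cost-based score, we verify the assumption by appending one segment to a bitrate vector (Proposition 1). The resulting conditions are weaker than those of [1], and their constant is optimal (Proposition 2).

The principle behind the inequality is that of Vickrey and Groves. Our gain over the textbook use of this principle is the removal of intermediate steps. That gain is modest, since the textbook argument is already short. The larger saving is in the verification of the assumption.

Section II reviews earlier proofs, and Section III sets up the model. Section IV gives the results, and Section V concludes.

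## II. Related Work

### A. Multi-Unit Auctions

With scalar bids, the mechanism is Vickrey's multi-unit auction [2], for which we know two standard analyses.

The first shows that selecting the highest marginal bids maximizes the reported welfare. It then identifies the payment with Clarke's pivot payment [3] and applies Groves' argument [4]; see [5] for this Vickrey–Clarke–Groves (VCG) theory. The second writes a bidder's payoff as a sum of single-unit second-price payoffs and treats efficiency separately; see [6] and, recently, [7, Section 4.2].

We borrow Groves' idea of adding the rivals' reported values to a bidder's payoff. We apply it directly to the list of marginal scores, so the auction never has to be identified with a VCG mechanism.

### B. Multi-Dimensional Auctions

Che [8] introduced the second-score auction. He showed that quality can be optimized separately, by changing it while holding the score fixed. Asker and Cantillon [9] extended this reduction to multi-dimensional private information, and [1] applies the same replacement argument to bitrate matrices. We use the same maximized score, but only as an upper bound, so no intermediate bid is constructed. Table I compares the routes.

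**Table I. Steps in the Proofs**

| Route | Bitrates | Prices | Welfare | Marginal score assumption |
|---|---|---|---|---|
| [1] | replacement argument | three cases | separate argument | two lemmas, second differences |
| VCG with [8] | replacement argument | match with VCG, then Groves | greedy optimality | assumed |
| Unit by unit with [8] | replacement argument | sign of each unit's payoff | greedy optimality | assumed |
| This paper | inequality (4) | inequality (4) | inequality (4) | one appended segment |

## III. System Model

### A. User Model

We consider one auction of $K\ge1$ segments among bidders $\mathcal M=\{1,\dots,M\}$. Bidder $m$ has a finite non-empty set $\mathcal R_m$ of positive bitrates. A *bitrate vector* for $m$ is an element $\boldsymbol r\in\mathcal R_m^\kappa$ with $0\le\kappa\le K$, and we write $|\boldsymbol r|=\kappa$.

The vector gives the bidder utility $U_m(\boldsymbol r)$ and costs the downloader $C(\boldsymbol r)$. Both functions vanish at the empty vector and are otherwise arbitrary until Section IV-C. A bidder's payoff is utility minus payment.

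An *allocation* gives a bitrate vector $\boldsymbol x^m$ to each bidder. Its social welfare is
$$
\sum_{m\in\mathcal M}\big(U_m(\boldsymbol x^m)-C(\boldsymbol x^m)\big).
$$

### B. Vickrey-Score Auction

The downloader announces a real function $s$ on bitrate vectors that vanishes at the empty vector. The choice $s=C$ gives the *cost-based score*, called the efficient score in [1].

For each $\kappa=1,\dots,K$, bidder $m$ submits a vector $\boldsymbol r^m_\kappa\in\mathcal R_m^\kappa$ and a price $p^m_\kappa$. The bid's *scores* and *marginal scores* are
$$
\phi^m_\kappa=p^m_\kappa-s(\boldsymbol r^m_\kappa),\qquad S^m_\kappa=\phi^m_\kappa-\phi^m_{\kappa-1},
$$
where $\phi^m_0=0$ and $\boldsymbol r^m_0$ is empty. For $0\le j\le K$, let $H_m(j)$ be the sum of the $j$ highest marginal scores of the bidders other than $m$. If there are no other bidders, let $H_m\equiv0$.

**Mechanism 1 (Vickrey-Score Auction [1]).**

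- *Allocation Rule:* The $K$ highest of the $MK$ marginal scores win, with ties broken arbitrarily. A bidder $m$ with $\kappa$ winning scores receives $\boldsymbol x^m=\boldsymbol r^m_\kappa$.
- *Payment Rule:* This bidder pays
$$
s(\boldsymbol x^m)+H_m(K)-H_m(K-\kappa). \tag{1}
$$

The difference of the last two terms is the "score damage" of [1], the sum of the last $\kappa$ of the rivals' $K$ highest marginal scores.

### C. Problem Formulation

**Definition 1 (Sincere Bid).** A bid of $m$ is *sincere* if, for every $\kappa$,
$$
\boldsymbol r^m_\kappa\in\arg\max_{\boldsymbol r\in\mathcal R_m^\kappa}\big(U_m(\boldsymbol r)-s(\boldsymbol r)\big),\qquad p^m_\kappa=U_m(\boldsymbol r^m_\kappa). \tag{2}
$$

These are the bitrates and prices of [1, Propositions 3 and 4]. From now on, $S^m_\kappa$ denotes the marginal scores of a sincere bid. They do not depend on the choice of maximizers, because (2) gives
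$$
S^m_1+\dots+S^m_\kappa=\max_{\boldsymbol r\in\mathcal R_m^\kappa}\big(U_m(\boldsymbol r)-s(\boldsymbol r)\big). \tag{3}
$$

We split the assumption of [1] into two parts.

**Assumption 1 (Marginal Score).** The sincere marginal scores of bidder $m$ are

(a) non-increasing: $S^m_1\ge\dots\ge S^m_K$;

(b) non-negative: $S^m_\kappa\ge0$ for all $\kappa$.

The goal is to show that sincere bids are optimal for the bidders and, when $s=C$, for the system.

## IV. Analysis of the Auction

### A. Truthfulness and Efficiency

**Theorem 1 (Truthfulness and Efficiency).**

1. *Let $s$ be arbitrary, and let bidder $m$ satisfy Assumption 1(a). Whatever the others bid and however ties are broken, a sincere bid maximizes the payoff of $m$ over all bids.*
2. *Let $s=C$, and let all bidders satisfy Assumption 1(a) and bid sincerely. Then the auction maximizes the social welfare over all allocations of exactly $K$ segments. If all bidders also satisfy Assumption 1(b), it does so over all allocations of at most $K$ segments.*

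*Proof.* Fix a set $A$ of bidders satisfying Assumption 1(a), and fix the bids outside $A$. List the sincere marginal scores of $A$ together with the submitted marginal scores outside $A$. Let $T$ be the sum of the $K$ highest entries of this list. Let $H(j)$ be the sum of the $j$ highest entries from outside $A$, with $H\equiv0$ if $A=\mathcal M$.

For any allocation of exactly $K$ segments, of which $j$ go outside $A$,
$$
\sum_{m\in A}\big(U_m(\boldsymbol x^m)-s(\boldsymbol x^m)\big)+H(j)
\;\le\;\sum_{m\in A}\sum_{i=1}^{|\boldsymbol x^m|}S^m_i+H(j)
\;\le\;T. \tag{4}
$$
The first step is (3). The second holds because the middle expression adds up $K$ entries of the list.

If $A$ bids sincerely, the auction's allocation makes both steps equalities. For the first, this is (2). For the second, the winning scores of each $m\in A$ are that bidder's highest, so by Assumption 1(a) they sum to $\sum_{i\le|\boldsymbol x^m|}S^m_i$. The other winning scores sum to $H(j)$, and all winning scores sum to $T$.

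Take $A=\{m\}$. By (1), whatever $m$ bids, the left side of (4) at the auction's allocation is the payoff of $m$ plus the constant $H_m(K)$. This proves part 1.

Take $A=\mathcal M$ and $s=C$. The left side of (4) is then the social welfare. Under Assumption 1(b), (4) also holds for allocations of fewer than $K$ segments, since fewer than $K$ entries of a non-negative list still sum to at most $T$. This proves part 2. ∎

Theorem 1 contains Theorem 2 of [1], together with the optimality of the bidding behavior on which that theorem is conditioned. Since part 1 holds for each profile of rival bids, it also holds in expectation under any beliefs.

### B. Fixed Bitrates and a Single Segment

**Corollary 1 (Restricted Bitrates).** *Theorem 1 remains true if each $\mathcal R_m^\kappa$ is replaced by a non-empty subset, with bids, allocations, Definition 1, and Assumption 1 all taken relative to these subsets.*

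*Proof.* The sets enter the proof only through (2) and (3), which hold for any such subsets. ∎

Singleton subsets describe a bitrate matrix that is fixed in advance. This case gives truthful pricing for a given matrix and conditional efficiency [1, Proposition 3 and Corollary 1].

For $K=1$, Assumption 1(a) is vacuous and Mechanism 1 is the second-score auction. Hence the single-object results [1, Propositions 1 and 2, Theorem 1] follow as well.

### C. Conditions for Assumption 1

We now use the streaming model of [1]. Fix a bidder, drop the index $m$, and let $\bar R=\max\mathcal R$. For $\boldsymbol r\in\mathcal R^\kappa$,
$$
U(\boldsymbol r)=V(\kappa)+\sum_{i=1}^{\kappa}\big(v(r_i)-\ell(r_{i-1},r_i)\big),\qquad C(\boldsymbol r)=\sum_{i=1}^{\kappa}c(r_i), \tag{5}
$$
where $r_0\le\bar R$ is the bitrate of the previously received segment. We need only these properties:

- The quality gain $v$ is non-decreasing, and the cost $c$ is non-negative.
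- The degradation loss $\ell$ is non-negative, and $\ell(r',r)=0$ when $r'\le r$.
- The buffer gain has $V(0)=0$, and its increments $\Delta(\kappa)=V(\kappa+1)-V(\kappa)$ are non-negative for $0\le\kappa<K$.

The normalization $V(0)=0$ expresses that a losing bidder has payoff zero, as in [1]. We do not need the concavity of $v$ or the linearity of the cost and loss that [1] assumes.

The smallest drop between successive marginal buffer gains is
$$
\delta=\min_{1\le\kappa<K}\big(\Delta(\kappa-1)-\Delta(\kappa)\big),
$$
with $\delta=\infty$ if $K=1$.

**Proposition 1 (Sufficient Conditions).** *In model (5) with $s=C$ and unrestricted bitrate vectors, Assumption 1(a) holds if $c(\bar R)\le\delta$, and Assumption 1(b) holds if $c(\bar R)\le v(\bar R)$.*

The reason is that a top-bitrate segment never causes degradation and has the largest quality gain. Appending one therefore falls short of the best possible increment by at most its cost. Appendix A gives the proof.

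In comparison, [1, Proposition 5] requires $c(r)\le v(r)$ for every $r$, and
$$
2K\,c(\bar R)+\ell(\bar R,0)\le|\tilde\Delta|.
$$
Here $|\tilde\Delta|$ is a lower bound on the drops $\Delta(\kappa-1)-\Delta(\kappa)$ over all segment numbers and buffer levels, so $|\tilde\Delta|\le\delta$. These conditions imply ours. Lemmas 1 and 2 of [1], which describe the optimal bitrate matrix, are neither used nor reproved here.

Combining Theorem 1 and Proposition 1 gives the guarantee in terms of the model alone.

**Corollary 2.** *In model (5) with $s=C$ and unrestricted bitrate vectors, suppose that every bidder has $c(\bar R)\le\min\{v(\bar R),\delta\}$. Then sincere bidding is a weakly dominant strategy, and it maximizes the social welfare over all allocations of at most $K$ segments.*

The coefficient of the cost in the comparison with $\delta$ cannot be reduced. The following is proved in Appendix B.

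**Proposition 2 (Optimal Constant).** *For every $\alpha\in(0,1)$, there is an instance of model (5) with $s=C$ and $K=M=2$ in which both bidders have $c(\bar R)\le v(\bar R)$ and $\alpha\,c(\bar R)\le\delta$, but both conclusions of Corollary 2 fail.*

## V. Conclusion

Under the marginal score assumption, truthfulness and efficiency of the Vickrey-score auction are inequality (4) for one bidder and for all bidders, respectively. In the streaming model with the cost-based score, the assumption follows from two comparisons involving the cost of a single top-bitrate segment. As in [1], these guarantees concern one auction. Welfare and incentives across successive auctions require a separate analysis.

## Appendix

### A. Proof of Proposition 1

Let $1\le\kappa\le K$. Take a vector of length $\kappa-1$ whose last bitrate is $r'$, with $r'=r_0$ if the vector is empty. By (5), appending a segment of bitrate $r$ changes $U-C$ by
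$$
\Delta(\kappa-1)+v(r)-c(r)-\ell(r',r).
$$
This change is at most $\Delta(\kappa-1)+v(\bar R)$. For $r=\bar R$, it equals $\Delta(\kappa-1)+v(\bar R)-c(\bar R)$.

Every vector of length $\kappa$ arises by appending a segment. Taking maxima and using (3), we obtain
$$
\Delta(\kappa-1)+v(\bar R)-c(\bar R)\;\le\;S_\kappa\;\le\;\Delta(\kappa-1)+v(\bar R).
$$
Hence $S_\kappa\ge v(\bar R)-c(\bar R)$ for all $\kappa$, and $S_\kappa-S_{\kappa+1}\ge\delta-c(\bar R)$ for $\kappa<K$. ∎

### B. Proof of Proposition 2

Choose $\rho>1/(1-\alpha)$, so that $1+\alpha\rho<\rho$. Choose $a$ and $b$ with $1+\alpha\rho<b<a<\rho$. Let $c(r)=r$ and $\ell(r',r)=\max\{r'-r,0\}$.

*Bidder 1* has bitrates $\{1,\rho\}$, previous bitrate $\rho$, and $v(1)=v(\rho)=\rho$. The buffer increments are $\Delta(0)=1+\alpha\rho$ and $\Delta(1)=1$. Thus $c(\bar R)=v(\bar R)$ and $\delta=\alpha\,c(\bar R)$.

The quantity $U-C-V$ equals $\rho-1$ at the vector $(1,1)$. It equals zero at $(1)$, $(\rho)$, $(1,\rho)$, $(\rho,1)$, and $(\rho,\rho)$. The sincere marginal scores of bidder 1 are therefore $(1+\alpha\rho,\ \rho)$.

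*Bidder 2* has the single bitrate $a-b$, which is also the previous bitrate. This bidder has $v=c$, $\Delta(0)=a$, and $\Delta(1)=b$. Thus $c(\bar R)=v(\bar R)=\delta$, and the sincere marginal scores are $(a,b)$.

Under sincere bidding, the winning scores are $\rho$ and $a$, so each bidder receives one segment. The welfare is $1+\alpha\rho+a$. This is less than the welfare $a+b$ of giving both segments to bidder 2.

By (1), the payoff of bidder 1 is $1+\alpha\rho-b<0$. Bidding bitrate $1$ throughout at price zero would win nothing and give payoff zero. Hence sincere bidding is not dominant. ∎

## References

[1] M. Tang, H. Pang, S. Wang, L. Gao, J. Huang, and L. Sun, "Multi-dimensional auction mechanisms for crowdsourced mobile video streaming," arXiv:1703.06648, 2017.

[2] W. Vickrey, "Counterspeculation, auctions, and competitive sealed tenders," *Journal of Finance*, vol. 16, no. 1, pp. 8–37, 1961.

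[3] E. H. Clarke, "Multipart pricing of public goods," *Public Choice*, vol. 11, pp. 17–33, 1971.

[4] T. Groves, "Incentives in teams," *Econometrica*, vol. 41, no. 4, pp. 617–631, 1973.

[5] N. Nisan, "Introduction to mechanism design (for computer scientists)," in *Algorithmic Game Theory*. Cambridge University Press, 2007, ch. 9.

[6] V. Krishna, *Auction Theory*, 2nd ed. Academic Press, 2009.

[7] L. Zhang, "Recognizing dominance through local improvement," arXiv:2610.40243, 2026.

[8] Y.-K. Che, "Design competition through multidimensional auctions," *RAND Journal of Economics*, vol. 24, no. 4, pp. 668–680, 1993.

[9] J. Asker and E. Cantillon, "Properties of scoring auctions," *RAND Journal of Economics*, vol. 39, no. 1, pp. 69–85, 2008.
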